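# On stability of a lexicographic integer optimization problem with an arbitrary feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract:** A solvable problem of lexicographic minimization of norms of linear maps over an arbitrary, possibly infinite, set of integer points is considered. An exact formula for the stability radius in any norm and a criterion of stability are obtained. The strong stability radius is expressed through one term of this formula and the distance to unsolvable problems; this distance drops out if the optima are finite in number. For infinite feasible sets neither of the two types of stability implies the other. Both are described explicitly for the integer points of rational polyhedra. When the criteria are absolute values, strong stability is a Borel property of the feasible set if and only if the integer kernel of the criterion matrix has rank at most one. Criteria for three further types of stability are also given.

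**Keywords:** lexicographic integer optimization, norms of residuals, unbounded feasible set, stability radius, strong stability, quasi-stability, unalterability, coanalytic set.

## 1. Introduction

When a system of linear equations has no solution in a prescribed set of integer points, one looks for points with small residuals. If the equations, or groups of them, are ranked by importance, this leads to a lexicographic optimization problem. The coefficients are seldom known exactly, so one wants to know whether, and how far, they can be changed without affecting the answer.

For finite feasible sets such questions have been studied in two ways. Qualitative work gives criteria for various types of stability (see, e.g., Gurevskii and Emelichev, 2009; Emelichev et al., 2012). Quantitative work deals with the stability radius. Formulas are known for scalar linear problems (see, e.g., Sotskov et al., 1995; Friedlander, 2026), while for multicriteria problems one often has only bounds (see, e.g., Emelichev and Bukhtoyarov, 2022). For Boolean problems with absolute values of linear functions as criteria, Emelichev and Gurevsky (2007) estimated the radius of the lexicographic set, and Gurevskii and Emelichev (2007) found the radius of a single efficient solution. Recession cones are an established tool for unbounded vector problems (see, e.g., Sergienko et al., 1997).

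The closest work is that of Emelichev, Gurevsky and Kuzmin (2010), who characterized five types of stability for the criteria $|C_ix|$ on a finite set $X\subset\mathbf Z^n$. Their main theorem says that stability and strong stability are equivalent, and that both hold exactly when every minimizer of the first criterion has a lexicographically optimal multiple.

We strengthen that theorem as follows. The set $X\subseteq\mathbf Z^n$ is arbitrary and each criterion is any norm of a group of residuals. Only the unperturbed problem is assumed to have a solution.

- Theorem 1 determines the radii of stability and strong stability in any norm. The second radius involves the distance to unsolvable problems, which drops out when the optima are finite in number. To our knowledge, only estimates of the stability radius were available even for Boolean problems.
- Theorem 2 gives a criterion of stability for every $X$. It contains the theorem of 2010 as the finite case.
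- Theorem 3 settles both types of stability explicitly for the integer points of rational polyhedra.
- Theorem 4 shows, for the original criteria $|C_ix|$, how far an explicit criterion of strong stability can reach. One exists for all $X$ if the integer solutions of $Cx=0$ form a lattice of rank at most one. Otherwise strong stability is not even a Borel property of $X$.

Two perturbations used below come from the proof in Emelichev et al. (2010): making the first criterion vanish at a chosen point, and adding a multiple of a later row to the first one. Here they are applied far from the initial matrix, and it has to be shown that the perturbed problem still has a solution.

## 2. Basic definitions and notations

Let $n\ge2$, $m\ge1$, and let $X\subseteq\mathbf Z^n$ be nonempty. Let $\mathcal M$ be the space of matrices $D$ consisting of row blocks $D_i\in\mathbf R^{k_i\times n}$, $i=1,\dots,m$. Each $\mathbf R^{k_i}$ carries its own norm, written $|\cdot|$, which is the absolute value if $k_i=1$. The space $\mathcal M$ carries an arbitrary norm $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean norm. Consider the problem

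$$Z^m(D):\quad \operatorname{lex\,min}\{f(x,D):x\in X\},\qquad f(x,D)=(|D_1x|,\dots,|D_mx|).$$

Let $L(D)$ be its set of optima and $L_1(D)$ the set of minimizers of $|D_1x|$ on $X$. These sets may be empty. Criteria $|A_ix+b_i|$, and in particular hierarchical integer least squares, are covered by taking $X\subseteq\mathbf Z^{n-1}\times\{1\}$.

We fix $C\in\mathcal M$, write $L=L(C)$ and $L_1=L_1(C)$, and **assume that $L\ne\emptyset$**. The vector $f(\cdot,C)$ is constant on $L$, and $Cx\neq0$ for $x\in X\setminus L$. For $\mathcal A\subseteq\mathcal M$ put

$$\delta(\mathcal A)=\inf\{\|D-C\|:D\in\mathcal A\},\qquad \inf\emptyset=\infty .$$

The radii of stability and strong stability are

$$\rho_1=\delta\{D:L(D)\not\subseteq L\},\qquad \rho_2=\delta\{D:L(D)\cap L=\emptyset\}.$$

The problem $Z^m(C)$ is *stable* if $\rho_1>0$ and *strongly stable* if $\rho_2>0$.

Call $x\in X$ *reduced* if $X$ contains no point $px\ne x$ with $|p|<1$. Let $X^\circ$ be the set of reduced points. For $x\in X$ let $x^\circ$ be a shortest point of $X$ on the segment $[-x,x]$; it is reduced. The identity $f(px,D)=|p|f(x,D)$ and the definition give three facts.

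- **(R1)** If $x\in L(D)$, $px\in X$ and $|p|\le1$, then $px\in L(D)$. The same holds for $L_1(D)$. A lexicographic optimum over $X^\circ$ is an optimum over $X$.
- **(R2)** A point $x\in X\setminus X^\circ$ belongs to $L(D)$ if and only if $Dx=0$.
- **(R3)** If $0\in X$, then $X^\circ=\{0\}$. If $0\notin X$ and $x\in X^\circ$, then every point of $X\cap\mathbf Rx$ has the form $px$ with $|p|\ge1$.

Split the nonoptimal points into

$$S=X^\circ\setminus L,\qquad T=X\setminus(X^\circ\cup L).$$

By (R1) and (R3),

$$x\in S\ \Longrightarrow\ 0\notin X\ \text{ and }\ L\cap\mathbf Rx=\emptyset. \tag{1}$$

We also use a consequence of the equivalence of norms.

- **(P)** For $x\ne0$, the distance from $D$ to $\{D':D'_1x=0\}$ lies between two positive constant multiples of $|D_1x|/\|x\|_2$. The constants do not depend on $D$ or $x$. The same holds for $\{D':D'x=0\}$ and $\|Dx\|_2/\|x\|_2$.

For the upper bounds, subtract $(D_1x)x^T/\|x\|_2^2$ from $D_1$, or $(Dx)x^T/\|x\|_2^2$ from $D$.

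## 3. Radii of stability and strong stability

Let $G\subset\mathbf R^{k_1}$ be the dual unit ball, so that $|y|=\max_{g\in G}g^Ty$. For a $k_1\times n$ matrix $Q$ put

$$\|Q\|_*=\max\{\langle Q,E_1\rangle:E\in\mathcal M,\ \|E\|\le1\},$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For $x\in S$ and a map $s:L\to G$ let

$$\Gamma(x,s)=\operatorname{conv}\{gx^T-s(v)v^T:g\in G,\ v\in L\}.$$

Define

$$\sigma=\inf_{x\in S}\ \inf_{s:L\to G}\ \sup_{Q\in\Gamma(x,s)\setminus\{0\}}\frac{\langle Q,C_1\rangle}{\|Q\|_*},$$

$$\nu=\inf_{x\in T}\ \min\{\|E\|:Ex=-Cx\},\qquad \tau=\delta\{D:L(D)=\emptyset\}.$$

Corollary 1 below gives a simpler form of $\sigma$ for $k_1=1$. The geometric meaning of $\sigma$ is expressed by the sets

$$H(x,v)=\{D:|D_1x|\le|D_1v|\},\qquad K(x)=\bigcap_{v\in L}H(x,v).$$

**LEMMA 1** *We have $\sigma=\inf_{x\in S}\delta(K(x))$.*

*Proof.* For a convex set $\Gamma$ of $k_1\times n$ matrices, minimum norm duality (Luenberger, 1969, Section 5.13) and the bipolar theorem give

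$$\delta\{D:\langle Q,D_1\rangle\le0\ \ \forall Q\in\Gamma\}=\max\Big\{0,\ \sup_{Q\in\Gamma\setminus\{0\}}\frac{\langle Q,C_1\rangle}{\|Q\|_*}\Big\}. \tag{2}$$

Let $x\in S$. A matrix $D$ belongs to $K(x)$ if and only if there is $s:L\to G$ with $g^TD_1x\le s(v)^TD_1v$ for all $g\in G$, $v\in L$. So $K(x)$ is the union, over $s$, of the cones in (2) with $\Gamma=\Gamma(x,s)$.

It remains to check that the supremum is nonnegative. Take $v\in L$ and $g\in G\setminus\{0\}$ with $g^TC_1x=|C_1x|$. By (1), $x$ and $v$ are linearly independent, so $Q=gx^T-s(v)v^T\ne0$. Moreover, $\langle Q,C_1\rangle\ge|C_1x|-|C_1v|\ge0$. ■

**LEMMA 2** *For every $x\in X\setminus L$ there are a row vector $\varphi$ and $\theta\in[0,1)$ such that $\varphi x=1$ and $|\varphi v|\le\theta$ for all $v\in L$.*

*Proof.* For some $i$, the number $|C_ix|$ exceeds the common value of $|C_iv|$, $v\in L$. Choose $g$ in the dual unit ball of $\mathbf R^{k_i}$ with $g^TC_ix=|C_ix|$, and put $\varphi=g^TC_i/|C_ix|$. ■

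**THEOREM 1** *For every solvable problem $Z^m(C)$ and every norm on $\mathcal M$,*

$$\rho_1=\min\{\sigma,\nu\},\qquad \rho_2=\min\{\sigma,\tau\}.$$

*If $L\cap X^\circ$ is covered by finitely many straight lines, in particular if $L$ is finite, then $\rho_2=\sigma$.*

*Proof.* Put

$$\mathcal B=\{D:L(D)\ne\emptyset,\ L(D)\cap L=\emptyset\},\qquad \beta=\delta(\mathcal B),\qquad O=\{D:\|D-C\|<\beta\}.$$

The set $O$ is open and disjoint from $\mathcal B$. Steps 1–3 show that $\beta=\sigma$.

*Step 1: $\beta\ge\sigma$.* If $x\in L(D)$, then $D\in K(x)$. By Lemma 1,

$$L(D)\cap S\ne\emptyset\ \Longrightarrow\ \|D-C\|\ge\sigma. \tag{3}$$

For $D\in\mathcal B$ the set $L(D)$ contains a reduced point by (R1), and this point lies in $S$. Hence $\beta\ge\sigma$.

*Step 2: for every $D\in O$ there is $c>0$ such that*

$$|D_1x|\ge c\|x\|_2\qquad\text{for all }x\in S. \tag{4}$$

Suppose first that $D_1x=0$ for some $D\in O$ and $x\in S$. Fix $w\in\mathbf R^{k_1}\setminus\{0\}$. Let $D'$ be obtained from $D$ by replacing $D_1$ with $D_1+wa$, where $a$ is a row with $ax=0$.

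For each $y\in X\setminus\mathbf Rx$, the equation $D_1y+(ay)w=0$ confines $a$ to a proper affine subspace of $\{a:ax=0\}$. Since $X$ is countable, we can choose $a$ outside all these subspaces and so small that $D'\in O$. Then $L_1(D')=X\cap\mathbf Rx$. By (R3) we have $x\in L(D')$, and by (1) we have $L(D')\cap L=\emptyset$. Thus $D'\in\mathcal B\cap O$, which is impossible.

So for every $x\in S$ the set $\{D':D'_1x=0\}$ is disjoint from $O$. Each $D\in O$ is the centre of a ball contained in $O$, and (4) follows from (P).

*Step 3: $\beta\le\sigma$.* Suppose that $D\in K(x)\cap O$ for some $x\in S$. By (4), $z=D_1x\ne0$. Take $\varphi$ and $\theta$ from Lemma 2. Let $D'$ be obtained by replacing $D_1$ with $D_1-tz\varphi$, where $t\in(0,1)$ is so small that $D'\in O$. For every $v\in L$,

$$|D'_1v|\ge|D_1v|-t\theta|z|\ge(1-t\theta)|z|>(1-t)|z|=|D'_1x|.$$

Hence $L(D')\cap L=\emptyset$.

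The same inequality shows that the set $\{y\in X^\circ:|D'_1y|\le|D'_1x|\}$ lies in $S$. It contains $x$, and it is finite by (4) applied to $D'$. Its lexicographically best point is optimal over $X^\circ$, and therefore over $X$. Again $D'\in\mathcal B\cap O$, a contradiction. So $K(x)\cap O=\emptyset$ for all $x\in S$, and Lemma 1 gives $\sigma\ge\beta$.

*Step 4: the formulas.* We have $L(D)\cap L=\emptyset$ exactly when $D\in\mathcal B$ or $L(D)=\emptyset$. This gives $\rho_2=\min\{\sigma,\tau\}$.

If $L(D)\not\subseteq L$, then $L(D)$ meets $S$ or $T$. By (3) and (R2), $\|D-C\|\ge\min\{\sigma,\nu\}$. Conversely, $L(D)\not\subseteq L$ whenever $D\in\mathcal B$, and whenever $Dx=0$ for some $x\in T$. Hence $\rho_1=\min\{\sigma,\nu\}$.

*Step 5: removal of $\tau$.* Let $Y$ be a nonempty set of integer points on a line with direction $u$. For every $D$, the function $f(\cdot,D)$ attains its lexicographic minimum on $Y$. Indeed, it is constant on $Y$ if $Du=0$. Otherwise let $i$ be the first index with $D_iu\ne0$. The earlier criteria are constant on $Y$, and the $i$-th one has finite sublevel sets.

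If $D\in O$ and $S\neq\emptyset$, the minimum on $S$ is attained as well, by (4). Under the covering assumption, $X^\circ$ is the union of $S$ and finitely many such sets $Y$. Therefore $L(D)\ne\emptyset$ for all $D\in O$, that is, $\tau\ge\sigma$. ■

**COROLLARY 1** *If $k_1=1$, then*

$$\sigma=\inf_{x\in S}\ \inf_{s:L\to\{-1,1\}}\ \sup_{y\in\operatorname{conv}\{s(v)v\,:\,v\in L\}}\frac{|C_1(x-y)|}{\|(x-y)^T\|_*}. \tag{5}$$

*For the entrywise norm $l_\infty$ on $\mathcal M$, the denominator is $\|x-y\|_1$, and $\nu=\inf_{x\in T}\|Cx\|_\infty/\|x\|_1$.*

*Proof.* Fix $x\in S$. The denominators are nonzero by Lemma 2. Neither $K(x)$ nor the infimum over $s$ changes when $x$ is replaced by $-x$, so assume $C_1x\ge0$. Put

$$K'=\{D:D_1x\le|D_1v|\ \ \forall v\in L\}\supseteq K(x).$$

If $D\in K'\setminus K(x)$, then $D_1x<0$. The segment $[C,D]$ then contains a matrix whose first row vanishes at $x$, and this matrix lies in $K(x)$. Thus $\delta(K')=\delta(K(x))$.

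The set $K'$ is the union, over $s:L\to\{-1,1\}$, of the cones $\{D:D_1(x-s(v)v)\le0\ \forall v\in L\}$. Apply (2), noting that $C_1(x-y)\ge0$ for every $y$ in (5). The statements about $l_\infty$ follow from its duality with $l_1$, applied to each row. ■

**COROLLARY 2** *If $L$ is finite, then $\rho_1=\min\{\rho_2,\nu\}$. If also $X=X^\circ$, then $\rho_1=\rho_2$.*

The equality $X=X^\circ$ holds for $X\subseteq\{0,1\}^n\setminus\{0\}$ and for $X\subseteq\mathbf Z^{n-1}\times\{1\}$. For finite sets of these kinds, the equivalence proved by Emelichev et al. (2010) thus sharpens to an equality of radii.

## 4. Criteria of stability and strong stability

Following Emelichev et al. (2010), put

$$V=\{x\in L_1:\ px\in L\text{ for some }p\in\mathbf R\}.$$

Then

$$V=L_1\iff S\cap L_1=\emptyset. \tag{6}$$

Indeed, $S\cap V=\emptyset$ by (1). Conversely, if $S\cap L_1=\emptyset$ and $x\in L_1$, then $x^\circ\in L_1\cap X^\circ\subseteq L$.

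For $Y\subseteq\mathbf Z^n$ let $A(Y)$ be the set of limits of sequences $x^j/\|x^j\|_2$ with $x^j\in Y$ and $\|x^j\|_2\to\infty$. This set is closed, and it is empty exactly when $Y$ is finite. By compactness of the sphere, for any matrix $F$ we have $A(Y)\cap\ker F=\emptyset$ if and only if $\|Fx\|_2/\|x\|_2$ is bounded away from zero outside a finite subset of $Y$.

**LEMMA 3** *For $Y\subseteq X\setminus\{0\}$ and $v\in L$, the following are equivalent:*

(i) $\inf_{x\in Y}\delta(H(x,v))>0$;

(ii) $\inf_{x\in Y}\delta(K(x))>0$;

(iii) $Y\cap L_1=\emptyset$ *and* $A(Y)\cap\ker C_1=\emptyset$.

*Proof.* (i)⇒(ii). This holds because $K(x)\subseteq H(x,v)$.

(ii)⇒(iii). If $x\in L_1$, then $C\in K(x)$, so $Y\cap L_1=\emptyset$. Also $K(x)\supseteq\{D:D_1x=0\}$. By (P), $|C_1x|/\|x\|_2$ is bounded away from zero on $Y$.

(iii)⇒(i). The ratio

$$\frac{|C_1x|-|C_1v|}{\|x\|_2+\|v\|_2}$$

is positive on $Y$ and bounded away from zero outside a finite subset. It is therefore at least some $c>0$ on all of $Y$. Choose $\kappa$ such that $|E_1y|\le\kappa\|E\|\,\|y\|_2$ for all $E$ and $y$. Then $D\in H(x,v)$ with $x\in Y$ forces $\|D-C\|\ge c/\kappa$. ■

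**THEOREM 2** *A solvable problem $Z^m(C)$ is stable if and only if*

(a) $V=L_1$,

(b) $A(S)\cap\ker C_1=\emptyset$, *and*

(c) $A(T)\cap\ker C=\emptyset$.

*It is strongly stable if and only if* (a) *and* (b) *hold and all problems close enough to $Z^m(C)$ are solvable. The last requirement can be omitted if $L\cap X^\circ$ is covered by finitely many straight lines.*

*Proof.* By Lemma 1, Lemma 3 with $Y=S$, and (6), the inequality $\sigma>0$ is equivalent to (a) and (b). By (P), $\nu>0$ is equivalent to $\inf_{x\in T}\|Cx\|_2/\|x\|_2>0$. Since $Cx\ne0$ on $T$, this is (c). It remains to apply Theorem 1. ■

For finite $X$, conditions (b) and (c) hold automatically. We recover Theorem 1 of Emelichev et al. (2010), now for arbitrary norms of blocks of residuals.

**COROLLARY 3** *If $0\notin X$ and $L\cap X^\circ$ is finite, then stability and strong stability are each equivalent to the pair of conditions* (a), (b).

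*Proof.* It suffices to derive (c) from (a) and (b). For $x\in T$, the number $\|Cx\|_2/\|x\|_2$ is positive and equals $\|Cx^\circ\|_2/\|x^\circ\|_2$. For $x^\circ\in L$ it takes finitely many values. For $x^\circ\in S$ it is bounded away from zero by (a) and (b). ■

For systems of rational linear inequalities, the conditions of Theorem 2 can be resolved completely.

**THEOREM 3** *Let $X=P\cap\mathbf Z^n$, where $P$ is a rational polyhedron with recession cone $R$. Suppose that $X$ contains two linearly independent vectors and that $Z^m(C)$ is solvable.*

(i) *If $R\cap\ker C_1=\{0\}$, then stability, strong stability and the equality $V=L_1$ are equivalent.*

(ii) *If $0\in X$, the problem is strongly stable. It is stable if and only if $L=X$ or $R\cap\ker C=\{0\}$.*

(iii) *If $0\notin X$ and $R\cap\ker C_1\ne\{0\}$, the problem is stable if and only if $L=X$. It is strongly stable if and only if $L=X$ and $\dim R=1$.*

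*Moreover, $\rho_2=\sigma$, except when $0\notin X$, $L=X$ and $\dim R\ge2$, in which case $\rho_2=0$.*

*Proof.* Let $R_1$ be the set of unit vectors of $R$. We have $A(X)\subseteq R_1$. Since $R$ is rational, the directions of its integer vectors are dense in $R_1$. Also $x+ju\in X$ for $x\in X$, $u\in R\cap\mathbf Z^n$ and integers $j\ge0$.

(i) Conditions (b) and (c) hold. The set $L$ is finite because $A(L)\subseteq R_1\cap\ker C_1=\emptyset$. Theorems 1 and 2 apply.

(ii) Here $S=\emptyset$ and $X^\circ=\{0\}$, so $\rho_2=\sigma=\infty$, and stability is equivalent to (c). Further, $T=X\setminus L=\{x\in X:Cx\ne0\}$. If $L=X$, then (c) holds. Otherwise take $x\in T$. For each nonzero integer $u\in R$, we have $x+ju\in T$ for all but at most one $j\ge0$. Hence $A(T)=R_1$, and (c) means $R\cap\ker C=\{0\}$.

(iii) *Case 1: $L\ne X$.* Let $u\in R$ be a primitive integer vector, that is, one with coprime coordinates. If $Cu=0$, take any $x\in X\setminus L$; it is not parallel to $u$, since $Cx\ne0$. If $Cu\ne0$, take any $x\in X$ not parallel to $u$. In both situations $x+ju\notin L$ for large $j$: in the first $f(x+ju,C)=f(x,C)$, and in the second some criterion tends to infinity.

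Extend $u$ to a basis of $\mathbf Z^n$. In this basis $x+ju=(x_1+j,x')$ with $x'\ne0$. This vector is primitive whenever $x_1+j\equiv1$ modulo the greatest common divisor of the coordinates of $x'$. As $0\notin X$, primitive points of $X$ are reduced. Thus $x+ju\in S$ for infinitely many $j$, and $u/\|u\|_2\in A(S)$.

It follows that $A(S)=R_1$. So (b) fails, and $\rho_1=\rho_2=\sigma=0$.

*Case 2: $L=X$, $\dim R=1$.* Write $P=P_0+R$ with a polytope $P_0$, and let the integer vector $u$ span the line containing $R$. Each point of $X$ differs by an integer multiple of $u$ from an integer point of the bounded set $P_0+[0,1]u$. So $X$ is covered by finitely many lines, and Theorem 1 gives $\rho_1=\rho_2=\sigma=\infty$.

*Case 3: $L=X$, $\dim R\ge2$.* Stability is trivial. Take $x\in X$ and independent integer vectors $u^1,u^2\in R$. Since $|C_1\cdot|$ is constant on $X$, we have $C_1u^1=C_1u^2=0$. Write $C_1x=\lambda w$ with $w\ne0$ and $\lambda\in\{0,1\}$.

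Let $D$ be obtained by replacing $C_1$ with $C_1+wa$, where the row $a$ lies in the open cone $au^1>0>au^2$. Avoiding countably many affine hyperplanes, we can choose $a$ arbitrarily small such that $au^1/au^2$ is irrational and $D_1y\ne0$ for all $y\in X$. For integers $i,j\ge0$,

$$D_1(x+iu^1+ju^2)=(\lambda+ax+i\,au^1+j\,au^2)\,w .$$

The coefficients of $w$ are dense in $\mathbf R$, because the positive multiples of an irrational number are dense modulo one. So the infimum of $|D_1y|$ on $X$ is zero and is not attained. Hence $\tau=\rho_2=0$. ■

If $X$ lies on a line through the origin, then $S=\emptyset$ and (c) holds. Theorem 2 then gives both types of stability, which covers the case omitted from Theorem 3.

It remains to ask whether the solvability requirement in Theorem 2 can be replaced, for general $X$, by conditions like (a)–(c). We regard $X$ as a point of the compact space $\{0,1\}^{\mathbf Z^n}$. A condition built from the statements "$x\in X$" by negations and quantifiers over countable sets defines a Borel family of sets $X$. For fixed $C$, solvability and conditions (a)–(c) are of this kind. For example, (b) says that for some integer $j\ge1$, every $x\in S$ with $\|x\|_2\ge j$ satisfies $|C_1x|\ge\|x\|_2/j$. Thus stability is always a Borel property of $X$.

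A set is *coanalytic* if its complement is a projection of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic subset of a zero-dimensional Polish space is its preimage under a continuous map. Such a set is not Borel. A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. We use the classical theorem that the trees without an infinite branch form a complete coanalytic set (Kechris, 1995, Sections 27.A and 32.B), and the standard device of representing trees by nested intervals.

**THEOREM 4** *Let $k_1=\dots=k_m=1$. Fix $C$, and put $\Lambda=\ker C\cap\mathbf Z^n$. Let $\mathcal F$ be the family of sets $X\subseteq\mathbf Z^n$ for which $Z^m(C)$ is solvable and strongly stable.*

(i) *If $\operatorname{rank}\Lambda\le1$, a solvable problem is strongly stable if and only if* (a) *and* (b) *hold. In particular, $\mathcal F$ is Borel.*

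(ii) *If $\operatorname{rank}\Lambda\ge2$, then $\mathcal F$ is complete coanalytic, and hence not Borel.*

*Proof.* (i) On $L$ the vector $Cx$ takes at most $2^m$ values. So $L$ lies in at most $2^m$ cosets of $\Lambda$, each contained in a line. Theorem 2 applies.

(ii) We have $X\in\mathcal F$ if and only if, for some integer $j\ge1$, every $D$ with $\|D-C\|<1/j$ satisfies $L(D)\cap L(C)\ne\emptyset$. The last relation is Borel in $(X,D)$. Countable unions of coanalytic sets are coanalytic, so $\mathcal F$ is coanalytic.

To each finite sequence $\omega$, of length $\ell(\omega)$, we assign integers $p_\omega$ and $q_\omega\ge1$. With $\alpha_\omega=p_\omega/q_\omega$, put

$$I_\omega=\big[\alpha_\omega-q_\omega^{-1/2},\ \alpha_\omega+q_\omega^{-1/2}\big],\qquad J_\omega=\Big(\alpha_\omega,\ \alpha_\omega+\frac1{(\ell(\omega)+1)q_\omega}\Big)\subset I_\omega .$$

We require that the $q_\omega$ be pairwise distinct, and that the intervals $I_{\omega'}$ of the one-term extensions $\omega'$ of $\omega$ be pairwise disjoint subsets of $J_\omega$.

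To achieve this, enumerate the sequences so that each precedes its extensions, and start with $p_\emptyset=0$, $q_\emptyset=1$. Once $J_\omega$ is known, reserve disjoint open subintervals of it for the one-term extensions. When $\omega'$ is reached, choose $q_{\omega'}$ larger than all earlier denominators and so large that $I_{\omega'}$ fits into its reserved subinterval for some $p_{\omega'}$. By construction, $I_\omega\cap I_{\omega'}=\emptyset$ unless one of the two sequences extends the other.

Take independent $e^1,e^2\in\Lambda$ and put $x^\omega=q_\omega e^1-p_\omega e^2$. For a tree $\Delta$ let

$$X_\Delta=\{x^\omega:\omega\in\Delta\}.$$

The points $x^\omega$ are distinct, so the map $\Delta\mapsto X_\Delta$ is continuous. Since $C$ vanishes on $X_\Delta$, we have $L=X_\Delta$. We show that $X_\Delta\in\mathcal F$ exactly when $\Delta$ has no infinite branch.

*Case 1: $\Delta$ has an infinite branch.* Let $\alpha$ be a common point of the nested compact intervals $I_\omega$ along the branch. Then $\alpha\in J_\omega$ for $\omega$ on the branch, and $\alpha\notin I_\omega$ for all other $\omega$. Take a row $a$ with $ae^1=\alpha$ and $ae^2=1$. The numbers $ax^\omega=q_\omega(\alpha-\alpha_\omega)$ are all nonzero, and they tend to zero along the branch. Replacing $C_1$ by $C_1+ta$ therefore gives an unsolvable problem for every $t\ne0$. So $X_\Delta\notin\mathcal F$.

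*Case 2: $\Delta$ has no infinite branch.* Let $a$ be a row with $(ae^1,ae^2)\ne(0,0)$, and let $h>0$. We claim that $|ax^\omega|\le h$ for only finitely many $\omega\in\Delta$.

If $ae^2=0$, this holds because the $q_\omega$ are distinct. Otherwise rescale so that $ae^2=1$, and put $\alpha=ae^1$. All but finitely many $\omega$ satisfy $q_\omega\ge h^2$, and for these $|ax^\omega|\le h$ implies $\alpha\in I_\omega$. The sequences $\omega\in\Delta$ with $\alpha\in I_\omega$ form a chain. This chain is finite, since $\Delta$ has no infinite branch. The claim follows.

Now take any $D$. If $De^1=De^2=0$, all points of $X_\Delta$ are optimal. Otherwise consider the first row of $D$ that does not vanish on both $e^1$ and $e^2$. The earlier criteria are zero on $X_\Delta$, and the criterion of this row has finite sublevel sets by the claim. In either situation $\emptyset\ne L(D)\subseteq L$. So $X_\Delta\in\mathcal F$. ■

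## 5. Quasi-stability and unalterability

For $v\in L$ put $r(v)=\delta\{D:v\notin L(D)\}$. The problem is *quasi-stable* if $\rho_3=\inf_{v\in L}r(v)$ is positive. It is *unalterable* if it is both stable and quasi-stable; the corresponding radius is $\min\{\rho_1,\rho_3\}$. As in Emelichev et al. (2010), let

$$W=\{v\in L:\ \forall x\in L_1\ \exists p\in[-1,1]\ \ (v=px)\}.$$

By (R1) and (R3), a point $v\in L$ belongs to $W$ if and only if it is reduced and $L_1\cap X^\circ\subseteq\{v,-v\}$. We shall need the condition

$$A(X^\circ)\cap\ker C_1=\emptyset. \tag{7}$$

**LEMMA 4** *Let $v\in L$. If $v$ is not reduced, then $r(v)=0$. Otherwise*

$$r(v)=\inf_{x\in X^\circ\setminus\{\pm v\}}\delta(H(x,v)). \tag{8}$$

*For $k_1=1$, the distance in* (8) *equals $\min_\pm|C_1(x\pm v)|/\|(x\pm v)^T\|_*$. In all cases, $r(v)>0$ if and only if $v\in W$ and* (7) *holds.*

*Proof.* The first assertion follows from (R2), since a nonreduced point is nonzero.

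Let $v$ be reduced. If $D$ lies in none of the sets $H(x,v)$ in (8), then $v$ is optimal over $X^\circ$, and hence over $X$. This proves "$\ge$".

Conversely, let $D\in H(x,v)$ with $x\in X^\circ\setminus\{\pm v\}$. By (R3), $x$ and $v$ are independent, so there is a row $a$ with $ax=0$ and $av=1$. Put $w=D_1v$ if this vector is nonzero, and take any $w\ne0$ otherwise. For all $t>0$,

$$|(D_1+twa)v|>|D_1v|\ge|D_1x|=|(D_1+twa)x|.$$

So $v$ is nonoptimal for matrices arbitrarily close to $D$. This proves (8).

The formula for $k_1=1$ follows from the proof of Corollary 1 with $\{v\}$ in place of $L$. The last assertion follows from (8) and Lemma 3 with $Y=X^\circ\setminus\{\pm v\}$. ■

**THEOREM 5** *A solvable problem $Z^m(C)$ is quasi-stable if and only if $W=L$ and* (7) *holds. If $0\notin X$, unalterability is equivalent to quasi-stability. If $0\in X$, the problem is unalterable if and only if $L=\{0\}$ and $A(X)\cap\ker C=\emptyset$.*

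*Proof.* The first statement follows from Lemma 4, since $W$ has at most two points.

Let $0\notin X$, and let the problem be quasi-stable. Then $L$ is finite, $W\ne\emptyset$ gives (a), and (7) gives (b). By Corollary 3 the problem is stable, and hence unalterable.

Let $0\in X$. Then $W=X^\circ=\{0\}$, so quasi-stability means $L=\{0\}$. In that case $S=\emptyset$ and $T=X\setminus\{0\}$, and Theorem 2 completes the proof. ■

## 6. Strong quasi-stability

The problem is *strongly quasi-stable* if one fixed optimum survives all small perturbations, that is, if the radius $\sup_{v\in L}r(v)$ is positive.

**THEOREM 6** *A solvable problem $Z^m(C)$ is strongly quasi-stable if and only if $W\ne\emptyset$ and* (7) *holds. Such a problem is strongly stable, and it is stable provided that $0\notin X$.*

*Proof.* The criterion follows from Lemma 4, and strong stability follows from the definitions. If $v\in W$, then (a) holds and $L\cap X^\circ\subseteq\{\pm v\}$. Condition (7) gives (b). For $0\notin X$, Corollary 3 yields stability. ■

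## 7. Conclusions

For a solvable problem with $0\notin X$, the five types of stability are related as follows:

$$\text{unalterable}\iff\text{quasi-stable}\ \Longrightarrow\ \text{strongly quasi-stable}\ \Longrightarrow\ \text{stable and strongly stable}.$$

The radii of the last two types share the term $\sigma$, the distance to a solvable problem all of whose optima are new. Stability can also be lost when a nonreduced point acquires zero residual, which is measured by $\nu$. Strong stability can also be lost through unsolvability, which is measured by $\tau$. For finite $X$ we have $\nu>0$ and $\tau=\infty$, and this explains why the two types coincide there.

## 8. Examples

In all examples $m=k_1=1$ and $\mathcal M$ carries the norm $l_\infty$. The first one shows that $V=L_1$ is not sufficient for infinite $X$.

**EXAMPLE 1** Let $X=\mathbf Z^2\times\{1\}$ and $C=(1,\sqrt2,0)$. The only optimum is $(0,0,1)^T$, so $V=L_1$. By Theorem 3(iii), the problem is neither stable nor strongly stable.

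The next two examples show that neither of these types implies the other.

**EXAMPLE 2** Let $X=\mathbf Z^2\times\{1\}$ and $C=(0,0,1)$. Then $L=X$ and $\dim R=2$. By Theorem 3(iii), the problem is stable but not strongly stable.

**EXAMPLE 3** Let $X=\{(j,1)^T,(2j,2)^T:j\in\mathbf Z\}$ and $C=(0,1)$. The set $L=X^\circ$ lies on one line, so $\rho_2=\sigma=\infty$. On the other hand, $\rho_1=\nu=\inf_j 1/(|j|+1)=0$. If $j$ is restricted to $|j|\le N$, then $\rho_1=1/(N+1)$ and $\rho_2=\infty$. Thus the radii can differ for finite $X$ too.

The assumption $0\notin X$ in Theorems 5 and 6 is needed.

**EXAMPLE 4** Let $X=\mathbf Z^2$ and $C=(1,\sqrt2)$. Then $L=\{0\}$, so the problem is quasi-stable. By Theorem 3(ii) it is not stable.

Finally, evaluating (5) is NP-hard even when $X$ is given as a list, although $V=L_1$ can then be checked in polynomial time. The encoding of clauses is adapted from Karnin et al. (2012).

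**EXAMPLE 5** Take a 3-CNF formula in $N$ variables, with three distinct variables in each clause. Let $e^0,\dots,e^{N+1}$ be the unit vectors of $\mathbf R^{N+2}$, and let $C=(e^{N+1})^T$. The set $X$ consists of $e^{N+1}$, the vectors $2e^0,\dots,2e^N$, and one vector $3e^0\pm e^i\pm e^j\pm e^l$ for each clause, with the signs of its literals.

Then $S=\{e^{N+1}\}$ and $T=\emptyset$. Put

$$h=\max_{\|a\|_\infty\le1}\ \min_{v\in L}|av|\le2 .$$

A perturbation of norm at most $t\le1$ can reach $K(e^{N+1})$ exactly when $1-t\le th$. So $\rho_1=\rho_2=1/(1+h)$.

The equality $h=2$ requires $ae^0,\dots,ae^N\in\{-1,1\}$, and by symmetry we may take $ae^0=1$. Read $ae^i=1$ as "true". A clause vector then has value $0$ if the clause is false, and at least $2$ otherwise. Hence $\rho_1=1/3$ if and only if the formula is satisfiable.
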